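\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{paralist}

\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ps}{\mathbf{P}}

\title{A short proof of the Lagrangian theorem for storage\\
  used for arbitrage and buffering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a short proof of the theorem of Cruise and Zachary that an optimal
  plan for a store with convex trading and buffering costs is characterised by
  Lagrange multipliers for its capacity constraints.  The multipliers are read
  off from one recursion on intervals of the real line, which can break down
  only by exhibiting a profitable trade.  No separation theorem, value function
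  or compactness argument is used, and the costs need be neither differentiable
  nor strictly convex.  We assume only that each cost function has a supporting
  line at the optimum.  This is automatic for costs which extend to finite
  convex functions on the line.  We show that it is also necessary for
  multipliers to exist, except for cost terms whose argument cannot vary even
  when the capacity constraints are removed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The decisions made by an energy store at different times are linked through its
level, which must stay between zero and its capacity.  Lagrange multipliers put
prices on these limits, and so are useful both in running a store and in
choosing its size.  Since the level is a single number, one may hope to
establish the existence of such prices by an argument which never leaves the
real line.

Cruise and Zachary~\cite{CZ} consider a store which trades energy and also holds
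it in reserve against shocks.  They reduce its control to a deterministic convex
problem, and their main theorem (Theorem~5 of~\cite{CZ}) characterises the
solutions of that problem by multipliers.  Their proof follows that of Cruise et
al~\cite{CFGZ} for arbitrage alone.  It embeds the problem in a family with
variable capacity bounds, shows that the optimal value is convex in these
bounds, applies the supporting hyperplane theorem, and recovers the signs of the
multipliers by means of slack variables.  Section~7 of~\cite{CZ} also constructs
multipliers by repeated one-dimensional searches.  That construction requires
differentiable buffering costs, and either strictly convex trading costs or a
further limiting argument.

Other work on storage starts from the Karush--Kuhn--Tucker
conditions~\cite{XKBO}, or obtains marginal values by propagating whole
piecewise linear or quadratic value functions through time~\cite{Gir}.  General
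multiplier rules have elementary proofs, for example~\cite{BTW,HS}, but these
two assume differentiability.  That assumption fails for the trading cost of a
store as soon as its buying and selling prices differ.

In the present paper we prove the theorem directly.  We carry forward in time an
interval of possible values for a unit of stored energy.  Were this interval to
become empty, its endpoints would identify a trade which improved on the optimal
plan.  We may therefore choose a value at each time, working backwards, and the
theorem follows from a telescoping sum.  The only fact about convexity which we
use is that the chords of a convex function of one variable have increasing
slopes.

We assume that each cost function has a supporting line at the optimum.  This
holds for all the cost functions in the examples of~\cite{CZ}.  No such
condition is stated there, but without one the theorem is false.  We show that,
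after a trivial normalisation, ours is necessary as well as sufficient, so that
the proof covers every instance in which multipliers exist.

The ideas involved have well-known ancestors.  The storage problem is a convex
network flow problem, in which our trades are the cycles.  The principle that
there is either an improving cycle or a system of prices belongs to the theory
of Minty~\cite{Min} and Rockafellar~\cite{Roc}.  Pruning forwards and choosing
backwards is a standard way of satisfying constraints along a
chain~\cite{Fre}, and the telescoping sum appears in the proof of Theorem~1
of~\cite{CFGZ}.  Our contribution is to combine these into a short argument for
the theorem of~\cite{CZ} which needs none of the general theory, and to identify
exactly when that theorem holds.

Section~\ref{sec:problem} sets out the problem, and Section~\ref{sec:lagrange}
contains the theorem and its complete proof.  The later sections are not needed
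for that proof: in Section~\ref{sec:exceptional} we show that our assumption
cannot be weakened, in Section~\ref{sec:determination} we give a formula for the
multipliers, and in Section~\ref{sec:examples} we give examples.

\section{Problem formulation}
\label{sec:problem}

We follow the notation of~\cite{CZ}.  A \emph{plan} is a real vector
$s=(s_0,\dots,s_T)$ of store levels whose initial component is a given
number~$s^*_0$.  We write $x_t(s)=s_t-s_{t-1}$.  The \emph{rate constraints} and
the \emph{capacity constraints} are respectively
\[
  x_t(s)\in X_t=[-P_{Ot},P_{It}]
  \qquad\text{and}\qquad
  0\le s_t\le E_t,
  \qquad 1\le t\le T.
\]
The cost of a plan is
\[
  F(s)=\sum_{t=1}^T\bigl[C_t(x_t(s))+A_t(s_t)\bigr],
\]
where the trading costs~$C_t$ and the buffering costs~$A_t$ are convex functions
from $\R$ to $(-\infty,\infty]$.  We give each function the value $+\infty$
wherever it is not otherwise defined, and in particular we take $C_t=+\infty$
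outside~$X_t$.  Thus a plan of finite cost satisfies the rate constraints.  Such
a plan is \emph{feasible} if it also satisfies the capacity constraints.  The
problem is:
\begin{compactitem}
\item[$\Ps$:] minimise $F(s)$ over the feasible plans~$s$.
\end{compactitem}

Let $f\colon\R\to(-\infty,\infty]$ be convex, and finite at~$y$.  The quotient
$[f(y+h)-f(y)]/h$ is nondecreasing in $h\ne0$, and so has one-sided limits
$f'_-(y)\le f'_+(y)$, possibly infinite, as $h\to0$.  Hence the set of
\emph{supporting slopes}
\[
  \partial f(y)=\{p\in\R: f(z)\ge f(y)+p(z-y)\text{ for all }z\}
\]
consists of the real numbers $p$ with $f'_-(y)\le p\le f'_+(y)$.  When nonempty,
it is a closed interval with infimum $f'_-(y)$ and supremum $f'_+(y)$.

For a feasible plan~$s^*$ we write $x^*_t=x_t(s^*)$, and consider the condition
\begin{equation}
  \tag{S}\label{eq:S}
  \partial C_t(x^*_t)\ne\emptyset
  \quad\text{and}\quad
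  \partial A_t(s^*_t)\ne\emptyset,
  \qquad 1\le t\le T.
\end{equation}
This holds automatically if each cost function is a finite convex function
on~$\R$, or the restriction of one to an interval.  It asks nothing of the
constraints, and in particular does not require a strictly feasible plan.

\section{Lagrangian theory and existence of multipliers}
\label{sec:lagrange}

The following is Theorem~5 of~\cite{CZ}, with the condition~\eqref{eq:S} made
explicit.

\begin{theorem}
  \label{thm:main}
  Suppose that $s^*$ solves the problem~$\Ps$ and satisfies~\eqref{eq:S}.  Then
  there is a vector $\lambda^*\in\R^T$ such that
  \begin{compactenum}[(i)]
  \item for every plan~$s$ satisfying the rate constraints, whether or not it
    satisfies the capacity constraints,
    \[
      F(s)-\sum_{t=1}^T\lambda^*_ts_t\ \ge\
      F(s^*)-\sum_{t=1}^T\lambda^*_ts^*_t;
    \]
  \item for each~$t$, we have $\lambda^*_t\le0$ if $s^*_t>0$, and
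    $\lambda^*_t\ge0$ if $s^*_t<E_t$.
  \end{compactenum}
  Conversely, any feasible plan~$s^*$ for which such a vector exists solves the
  problem~$\Ps$.  The converse needs neither convexity nor~\eqref{eq:S}.
\end{theorem}

\begin{proof}
  Let $\Lambda_t$ be the interval of values of $\lambda^*_t$ permitted by~(ii).
  Define the nonempty closed intervals
  \[
    I_t=\partial C_t(x^*_t),\qquad
    J_t=\partial A_t(s^*_t)-\Lambda_t\qquad(1\le t\le T),\qquad
    I_{T+1}=\{0\},
  \]
  where sums and differences of sets are taken elementwise.  Note that
  $\sup J_t$ is the right derivative of $A_t$ at $s^*_t$ if $s^*_t<E_t$, and is
  $+\infty$ otherwise.  Likewise $\inf J_t$ is the left derivative if $s^*_t>0$,
  and is $-\infty$ otherwise.  Now define the closed intervals
  \begin{equation}
    \label{eq:rec}
    R_1=I_1,\qquad R_{t+1}=I_{t+1}\cap(R_t+J_t),\qquad 1\le t\le T.
  \end{equation}

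  We claim that none of these is empty.  Otherwise let $R_{t+1}$ be the first
  which is, so that $R_t+J_t$ lies strictly below or strictly above $I_{t+1}$.
  Suppose that it lies below.  By~\eqref{eq:rec}, each $\sup R_u$ with
  $1<u\le t$ equals either $\sup I_u$ or $\sup R_{u-1}+\sup J_{u-1}$.  Tracing
  back from $u=t$, we find $i\le t$ such that
  \begin{equation}
    \label{eq:trade}
    \sup I_i+\sum_{u=i}^t\sup J_u\ =\ \sup(R_t+J_t)\ <\ \inf I_{t+1}.
  \end{equation}
  Every term here must be finite, and so $s^*_u<E_u$ for $i\le u\le t$.  Add $h$
  to each of $s^*_i,\dots,s^*_t$; that is, buy $h$ more at time~$i$ and (if
  $t<T$) sell it at time $t+1$.  The right derivative of the cost at $h=0$ is
  the left side of~\eqref{eq:trade} minus the right side, which is negative.
  For small $h>0$ the new plan is therefore feasible and cheaper than~$s^*$, a
  contradiction.  If $R_t+J_t$ lies above $I_{t+1}$, the same argument applies
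  with $\sup$ and $\inf$ interchanged and with $h<0$.  This proves the claim.

  Hence $R_{T+1}=\{0\}$.  Put $\nu^*_{T+1}=0$ and, for $t=T,\dots,1$ in turn,
  use $\nu^*_{t+1}\in R_{t+1}\subseteq R_t+J_t$ to write
  \begin{equation}
    \label{eq:back}
    \nu^*_{t+1}=\nu^*_t+a_t-\lambda^*_t,\qquad
    \nu^*_t\in R_t,\quad a_t\in\partial A_t(s^*_t),\quad
    \lambda^*_t\in\Lambda_t.
  \end{equation}
  Then (ii) holds.  Given any plan~$s$, put $d_t=s_t-s^*_t$.  Since
  $\nu^*_t\in I_t$ and $a_t$ are supporting slopes of $C_t$ and $A_t$,
  \begin{align*}
    F(s)-F(s^*)-\sum_{t=1}^T\lambda^*_td_t
    &\ge\sum_{t=1}^T\bigl[\nu^*_t(d_t-d_{t-1})+(a_t-\lambda^*_t)d_t\bigr]\\
    &=\sum_{t=1}^T\bigl[\nu^*_{t+1}d_t-\nu^*_td_{t-1}\bigr]=0,
  \end{align*}
  because $\nu^*_{T+1}=d_0=0$.  This is~(i).

  For the converse, let $s$ be feasible.  By~(ii) each
  $\lambda^*_t(s_t-s^*_t)$ is nonnegative, and so (i) gives $F(s)\ge F(s^*)$.
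\end{proof}

\begin{remark}
  When $E_t>0$, the condition~(ii) is exactly that of~\cite{CZ}: $\lambda^*_t$
  is nonnegative when the store is empty, nonpositive when it is full, and zero
  otherwise.  When $E_t=0$ it leaves $\lambda^*_t$ free, as does the proof
  in~\cite{CZ}.  A literal reading of the statement there would instead force
  $\lambda^*_t=0$, which is not always possible (see
  Section~\ref{sec:examples}).
\end{remark}

\section{Characterisation of the exceptional cases}
\label{sec:exceptional}

We now show that nothing is lost by assuming~\eqref{eq:S}.  Each of the $2T$
cost functions is evaluated by a plan~$s$ at one point, $x_t(s)$ or $s_t$, which
we call its \emph{argument}.  If some function has the same argument under all
plans of finite cost, redefine it to be $+\infty$ at every other point.  This
leaves $F$ unchanged, and hence also the problem~$\Ps$ and the conditions~(i)
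and~(ii).  Every real number is then a supporting slope of that function.  We
suppose in this section that this normalisation has been made.

\begin{proposition}
  \label{prop:sharp}
  Suppose that $s^*$ solves the problem~$\Ps$, and that \eqref{eq:S} fails for
  the cost function~$f$.  Then no vector $\lambda^*$ satisfies the condition~(i)
  of Theorem~\ref{thm:main}.  Further, $f$ has the same argument under all
  feasible plans.
\end{proposition}

\begin{proof}
  Let $y$ be the argument of $f$ under~$s^*$.  Since $\partial f(y)$ is empty,
  the two one-sided derivatives at $y$ are both $-\infty$ or both $+\infty$.
  Thus $f$ is infinite on one side of~$y$, and its derivative in the direction
  of the other side is~$-\infty$.

  By the normalisation, there is a plan~$s$ of finite cost under which the
  argument of $f$ differs from~$y$.  For any such plan, and for $0<h\le1$,
  consider
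  \[
    \frac{F(s^*+h(s-s^*))-F(s^*)}{h}.
  \]
  The contribution of $f$ tends to $-\infty$ as $h\downarrow0$.  By convexity,
  that of each other cost function is at most its finite value at $h=1$.  The
  quotient therefore tends to~$-\infty$.  However, (i) would bound it below by
  $\sum_t\lambda^*_t(s_t-s^*_t)$, and feasibility of $s$ would bound it below
  by~$0$.  Both assertions follow.
\end{proof}

Thus a solution of the normalised problem has multipliers if and only if it
satisfies~\eqref{eq:S}.  The second assertion shows how special the exceptions
are: the constraints must hold some argument at an endpoint of its domain, where
the cost has infinite slope.  For example, suppose that the $A_t$ are finite
on~$\R$, that $P_{It},P_{Ot}>0$ for all~$t$, and that $0\le s^*_0\le\min_tE_t$.
Then the plan which never trades is feasible, and has each $x_t$ in the interior
of~$X_t$.  Hence every solution satisfies~\eqref{eq:S}, for arbitrary finite
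convex functions $C_t$ on~$X_t$.

\section{Determination of $(\nu^*,\lambda^*)$}
\label{sec:determination}

The proof of Theorem~\ref{thm:main} is constructive.  Given the one-sided
derivatives of the costs along~$s^*$, each step of~\eqref{eq:rec}
or~\eqref{eq:back} takes a bounded number of additions and comparisons of
endpoints.  The total work is therefore linear in~$T$.  For differentiable
buffering costs there is a simple formula.

\begin{proposition}
  \label{prop:formula}
  A feasible plan $s^*$ satisfying~\eqref{eq:S} solves the problem~$\Ps$ if and
  only if $R_{T+1}\ne\emptyset$.  Suppose that this is so, and that each $A_t$
  is differentiable at~$s^*_t$.  Put $\nu^*_{T+1}=0$ and, for $t=T,\dots,1$, let
  $\nu^*_t$ be the point of $R_t$ nearest to $w_t=\nu^*_{t+1}-A'_t(s^*_t)$.
  Then the numbers $\lambda^*_t=\nu^*_t-w_t$ satisfy the conditions~(i) and~(ii)
  of Theorem~\ref{thm:main}.
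\end{proposition}

\begin{proof}
  The proof of Theorem~\ref{thm:main} used optimality only to show that
  $R_{T+1}\ne\emptyset$.  From this it deduced (i) and~(ii), which in turn imply
  optimality.  For the formula, note that \eqref{eq:back} now asks for a point
  $\nu^*_t=w_t+\lambda^*_t$ of $R_t\cap(w_t+\Lambda_t)$.  The interval
  $w_t+\Lambda_t$ contains $w_t$ and meets~$R_t$, and so contains the point of
  $R_t$ nearest to~$w_t$.
\end{proof}

The vector $\nu^*$ is the cumulative multiplier of Proposition~6 of~\cite{CZ}.
Similar backward passes of projections on to intervals are used, for primal
variables, in total variation denoising~\cite{Joh,KPR}.  Note that our recursion
takes the plan~$s^*$ as given, and so does not replace the algorithm
of~\cite{CZ} for finding it.

\section{Examples}
\label{sec:examples}

We first illustrate the recursion.  Take $T=3$, $s^*_0=0$ and, for each~$t$,
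\[
  E_t=1,\qquad X_t=[-2,2],\qquad A_t(s)=\tfrac12\max(1-s,0)^2.
\]
On $[-2,2]$ let $C_1(x)=2x$, $C_2(x)=\max(x,3x)$ and $C_3(x)=5x$.  For the plan
$s^*=(0,1,1,0)$ we have $J_1=J_2=[0,\infty)$ and $J_3=(-\infty,-1]$, so that
\[
  R_1=\{2\},\qquad R_2=[1,3]\cap[2,\infty)=[2,3],\qquad
  R_3=\{5\},\qquad R_4=\{0\}.
\]
The plan is therefore optimal, and Proposition~\ref{prop:formula} gives
$\nu^*=(2,3,5,0)$ and $\lambda^*=(-1,-2,4)$.  If the buying price at time~$2$
falls from $3$ to $3/2$, then $R_1+J_1$ lies above~$I_2$.  The recursion then
stops, and identifies the improvement of postponing some of the purchase from
time~$1$ to time~$2$.

We next show that the exceptional cases of Section~\ref{sec:exceptional} do
occur, even with continuous costs and positive rates and capacities.  Take
$T=1$, $s^*_0=2$, $E_1=1$ and $A_1=0$, with $C_1(x)=1-\sqrt{1+x}$ on
$X_1=[-1,1]$.  The only feasible plan has $s^*_1=1$.  Applied to $s_1=1+h$, the
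condition~(i) would require $-\sqrt h\ge\lambda^*_1h$ for all small $h>0$, which
is impossible.  Here the supporting hyperplane used in~\cite{CZ} is vertical,
and yields no multiplier.

Finally take $T=1$, $s^*_0=E_1=0$ and $A_1=0$, with $C_1(x)=x$ on $X_1=[-1,1]$.
The condition~(i) forces $\lambda^*_1=1$.  Thus a period of zero capacity may
need a nonzero multiplier, as our form of the condition~(ii) allows.

\end{document}
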